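# A speed limit for local potential induced random walks without ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study random walks on finite graphs whose moves are determined by nearby potential gaps and a finite memory. The walks need not be reversible, but they must be able to make any local move in boundedly many steps with probability bounded below. For bounded degrees and bounded gaps we prove a dichotomy. Either the walk drifts uphill on some periodic landscape, where it needs exponential time to find a minimum that the Metropolis–Hastings algorithm finds in linear time, or it matches that algorithm at one fixed temperature on all landscapes. In the second case the steady states, the relaxation times and the stationary mean hitting times of all sets agree up to constant factors. Hitting times from the worst start improve by at most a factor of order $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least Gibbs probability, and the walk of Chow, Ye and Zhou attains this order. Finite memory versions of their intermittent diffusion, without teleportation, fall in the first case.

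**Keywords** Random walk · Potential · Gibbs distribution · Metropolis–Hastings algorithm · Lifted Markov chain · Intermittent diffusion · Ratchet

## 1 Introduction

In this paper, we ask how much can be gained by redesigning the way a random walk responds to a potential $\phi$ on the nodes of a graph. Chow, Ye and Zhou [4] replace the Metropolis–Hastings algorithm [12] by a walk that prefers steeper descents. They show that its steady state can favor the global minimizer more than the Gibbs distribution does, and they bound its convergence rate. They also add teleportation and intermittent diffusion, a strategy that repeatedly changes the temperature. Their walk reads only potential gaps near the current node, so one rule serves for all graphs. One could hope to do better still with rules that look several steps ahead, remember recent moves, or give up reversibility.

The known limits on such improvements allow a quadratic gain. Diaconis, Holmes and Neal [5] obtained this gain on a path by adding a direction variable. Chen, Lovász and Pak [3] showed that adding memory, or *lifting*, can gain essentially no more. Eberle and Lörler [7,8] proved square root lower bounds for the relaxation times of lifts, with examples that attain them. The gain is known to disappear under further structural assumptions. It does so for lifts that preserve the target under every initialization of the memory [1], and for capacities under a sector condition [10]. All these results concern a chain on one given space with a given stationary distribution. For a nonreversible rule, it is already a problem to decide when the stationary distribution can be predicted from local information [2].

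We use the fact that a search rule must work on every graph. Besides locality, finite memory and a uniform irreducibility condition, we assume only that there is no periodic landscape on which the rule drifts uphill. Such a landscape is called a *ratchet*, as in physics [16]. Ratchet currents are expected to be typical away from equilibrium, although there are exceptions [15].

For bounded degrees and gaps, we prove that a rule with no ratchet has a Gibbs steady state at a single temperature, up to a constant factor. We then prove that its relaxation time and its stationary mean hitting times have the same order as those of the Metropolis–Hastings algorithm at that temperature. For these rules the square root lower bound thus becomes a linear one, on each individual landscape. The constants depend on the rule and on the degree and gap bounds. They do not depend on the size of the graph or the height of its barriers.

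The first step follows an idea from thermodynamics, where the Gibbs formula is derived from the behavior of many copies of a system [13], and temperature is obtained from a separating hyperplane [9]. In the second step we run the rule on every level set of a test function and superpose the resulting steady states. This takes the place of a sector condition. It is motivated by the role of divergence free flows in the Dirichlet principle of [10].

Section 2 defines the rules and determines their stationary distributions. Section 3 proves the bounds on relaxation and hitting times. Section 4 treats intermittent diffusion. Section 5 gives an example in which the walk of [4] attains the largest order of gain permitted for worst-start hitting times. Standard facts on reversible chains and electrical networks can be found in [14].

## 2 Local rules

### 2.1 Potential induced rules with memory

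A *landscape* $L=(G,\phi)$ is a finite connected graph $G=(V,E)$ with a potential $\phi:V\to\mathbf R$. We write $\mathcal N_x$ for the neighborhood of $x$, including $x$, and $B(x,R)$ for the ball of radius $R$ about $x$. For $d\ge2$ and $\Lambda>0$, let $\mathcal L(d,\Lambda)$ be the class of landscapes with degrees at most $d$ and $|\phi(x)-\phi(y)|\le\Lambda$ on every edge.

Fix a finite set $S$ and integers $k\ge0$ and $R\ge\max(k,1)$. A *state at $x$* is a tuple $\omega=(x_0,\dots,x_k;s)$ with $x_0=x$, $x_i\in\mathcal N_{x_{i-1}}$ and $s\in S$. We call $x$ its position. The other entries are memory, such as recent positions, a clock or a temperature. Let $\Omega_x$ be the set of states at $x$, and let $\Omega=\bigcup_x\Omega_x$.

A *rule* assigns to every landscape $L$ a stochastic matrix $P=P_L$ on $\Omega$, subject to three conditions.

**(A1) Gaps only.** The assignment respects isomorphisms, and $P_L$ is unchanged when a constant is added to $\phi$.

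**(A2) Locality.** For $\omega\in\Omega_x$, the distribution $P_L(\omega,\cdot)$ is the same as in the landscape induced on $B(x,R)$. In particular, one step moves the position by at most $R$.

**(A3) Uniform irreducibility.** For all $d$ and $\Lambda$ there is $\Gamma\ge d+3$ such that, on every landscape in $\mathcal L(d+2,\Lambda)$, we have $|\Omega_x|\le\Gamma$ for all $x$ and
$$\max_{0\le j\le\Gamma}P^j(\omega,\omega')\ge1/\Gamma$$
whenever the positions of $\omega$ and $\omega'$ are equal or adjacent.

The two extra units of degree leave room to join landscapes together. We write $X\lesssim Y$ if $X\le\Gamma^{CR}Y$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

The potential induced walk [4, Algorithm 1] is
$$P_\beta(x,y)=\frac{e^{-\phi(y)/\beta}}{\sum_{z\in\mathcal N_x}e^{-\phi(z)/\beta}},\qquad y\in\mathcal N_x. \tag{2.1}$$
It is a rule without memory, with $R=1$ and $\Gamma=(d+3)e^{2\Lambda/\beta}$. The Metropolis–Hastings chain $M$ at inverse temperature $c\ge0$ is also a rule. For adjacent $x\ne y$ it is defined by
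$$\pi(x)M(x,y)=\min\left(\frac{\pi(x)}{|\mathcal N_x|},\frac{\pi(y)}{|\mathcal N_y|}\right),\qquad \pi(x)=\frac{e^{-c\phi(x)}}{\sum_{z\in V}e^{-c\phi(z)}}. \tag{2.2}$$

By (A3), every rule has a unique stationary distribution $\mu$ on each landscape. We call $p(x)=\mu(\Omega_x)$ its steady state. Since $\mu(\omega')\ge\mu(\omega)P^j(\omega,\omega')$, states at equal or adjacent positions have masses within a factor $\Gamma$ of each other. Hence, on $\mathcal L(d+2,\Lambda)$,
$$\mu(\omega)\asymp p(y)\qquad\text{if }\omega\in\Omega_x\text{ and }\operatorname{dist}(x,y)\le4R. \tag{2.3}$$

### 2.2 Ratchets

A *block* $W=(L,a,b)$ is a landscape with two marked nodes, possibly equal. Its rise is $\Delta(W)=\phi(b)-\phi(a)$. To form the *series* $W_1\cdots W_m$, take disjoint copies of the blocks, shift their potentials so that $\phi(b_i)=\phi(a_{i+1})$, and add the edges $b_ia_{i+1}$. The result is a block with marked nodes $a_1$ and $b_m$. A series of blocks from $\mathcal L(d,\Lambda)$ lies in $\mathcal L(d+2,\Lambda)$.

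**Definition 2.1** A block $W$ is a *ratchet* for a rule if $\Delta(W)<0$ and, for every $m$, the steady state on the $m$-fold series $W^m$ satisfies
$$p(a_{i+1})\le p(a_i)/2,\qquad 1\le i<m.$$
The ratchet lies in a given class if all the landscapes $W^m$ do.

For $A\subseteq V$, let $\tau_A\ge0$ be the first time at which the position is in $A$. A ratchet makes the rule fail on an easy problem.

**Proposition 2.2** *Let $W$ be a ratchet for a rule, and let $A$ be the set of global minimizers of $W^m$. As $m\to\infty$, we have $p(A)=O(2^{-m})$, and the mean of $\tau_A$ from any state in the first copy of $W$ is at least a constant times $2^m$. For (2.1) with fixed $\beta>0$, and for (2.2) with fixed $c>0$, the mean of $\tau_A$ is $O(m)$ from every node.*

*Proof* Here constants may depend on $W$ but not on $m$. All states in the $i$th copy have mass of order $p(a_i)$, and $A$ lies in the last copy. So $p(A)=O(2^{-m})$, and the states in the first copy have masses bounded below. The lower bound on the mean follows from
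$$\mu(\omega)\,\mathbb P_\omega(\tau_A\le t)\le(t+1)\,p(A).$$

For a reversible chain with steady state $p$ and for $z\in A$, we have $\mathbb E_x\tau_z\le\sum_yp(y)\mathcal R(y,z)$. Here $\mathcal R$ is effective resistance, with the stationary edge flows as conductances. For (2.1) and (2.2), the masses and conductances in the $i$th copy are of order $\theta^{i-m}$ for some $\theta>1$. Summing resistances along a path from $y$ to $z$ gives $p(y)\mathcal R(y,z)=O(1)$. There are $O(m)$ nodes $y$. □

### 2.3 Stationary distribution

For a block $W=(L,a,b)$, put $\kappa(W)=\log(p(b)/p(a))$, where $p$ is the steady state on $L$ alone. We first show that this quantity is almost additive in series.

**Lemma 2.3** *There is $K=O(R\log\Gamma)$ such that the steady state $p'$ on any series $W_1\cdots W_m$ of blocks from $\mathcal L(d,\Lambda)$ satisfies*
$$\left|\log\frac{p'(a_{i+1})}{p'(a_i)}-\kappa(W_i)\right|\le K,\qquad1\le i<m. \tag{2.4}$$

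*Proof* Write $W_i=(L,a,b)$. Since $b$ is adjacent to $a_{i+1}$, it suffices to prove $p'(b)/p'(a)\asymp p(b)/p(a)$. If $\operatorname{dist}(a,b)\le4R$, this follows from (2.3). Assume that the distance is larger.

In $L$, let $X$ and $Y$ be the sets of states at nodes within distance $2R$ of $a$ and of $b$, respectively. In the series, define $X$ and $Y$ by the same nodes of $L$, and add all states in earlier blocks to $X$ and all states in later blocks to $Y$. In either landscape, for $\omega\in X$, let $q(\omega)$ be the probability of reaching $Y$ before returning to $X$. Define $q$ on $Y$ symmetrically. The restriction of $\mu$ is stationary for the chain watched on $X\cup Y$, so
$$\sum_{\omega\in X}\mu(\omega)q(\omega)=\sum_{\omega\in Y}\mu(\omega)q(\omega). \tag{2.5}$$

Steps have length at most $R$. Thus $q$ vanishes except at nodes of $L$ that are farther than $R$ from both $a$ and $b$. All states outside $X\cup Y$ are also at such nodes. By (A1) and (A2), the states at these nodes and their transition probabilities are the same in the two landscapes. Consequently
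$$\alpha=\sum_{\omega\in X}q(\omega),\qquad\alpha'=\sum_{\omega\in Y}q(\omega)$$
have the same values in both, and they are positive by irreducibility. Now (2.3) and (2.5) give $p(b)/p(a)\asymp\alpha/\alpha'\asymp p'(b)/p'(a)$. □

**Theorem 2.4** *Suppose that a rule satisfying (A1)–(A3) has no ratchet in $\mathcal L(d+2,\Lambda)$. Then there is one number $c\ge0$ such that, on every landscape in $\mathcal L(d,\Lambda)$,*
$$p(x)\asymp\pi(x)=\frac{e^{-c\phi(x)}}{\sum_{z\in V}e^{-c\phi(z)}},\qquad x\in V. \tag{2.6}$$

*Proof* To each block $W$ from $\mathcal L(d,\Lambda)$ associate the point $(\Delta(W),\kappa(W)+K)\in\mathbf R^2$. Suppose that some convex combination of these points has both coordinates negative. We may take its coefficients to be rational. After clearing denominators and multiplying by a large integer, we obtain blocks $W_1,\dots,W_j$, with repetitions, such that
$$\sum_i\Delta(W_i)<0,\qquad\sum_i(\kappa(W_i)+K)\le-\log2.$$
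Apply Lemma 2.3 to the $mj$ blocks of $(W_1\cdots W_j)^m$. It shows that $W_1\cdots W_j$ is a ratchet in $\mathcal L(d+2,\Lambda)$, contrary to the hypothesis.

The convex hull of the points therefore misses the open negative quadrant. A separating line gives $c_1,c_2\ge0$, not both zero, with
$$c_1\Delta(W)+c_2(\kappa(W)+K)\ge0\qquad\text{for all }W.$$
Some blocks have negative rise, so $c_2>0$. With $c=c_1/c_2$ we get $\kappa(W)+c\Delta(W)\ge-K$. Exchanging the marked nodes changes the signs of both $\kappa$ and $\Delta$, so $|\kappa(W)+c\Delta(W)|\le K$. Thus $p(x)e^{c\phi(x)}$ varies by a factor of at most $e^K$ over any landscape in the class, which gives (2.6). □

*Remark 2.5* Long paths of constant slope show that $c$ is unique. Conversely, (2.6) excludes ratchets in $\mathcal L(d,\Lambda)$, because it keeps $p(a_m)/p(a_1)$ bounded below.

*Remark 2.6* The steady state of (2.1) is proportional to $e^{-\phi(x)/\beta}\sum_{z\in\mathcal N_x}e^{-\phi(z)/\beta}$ [4, (2.10)]. So this walk has no ratchet, and $c=2/\beta$. For bounded degrees and gaps, the extra concentration found in [4, (2.17)] amounts, up to a bounded factor, to halving the temperature.

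## 3 Convergence analysis

In this section the rule has no ratchet in $\mathcal L(d+2,\Lambda)$, and $L\in\mathcal L(d,\Lambda)$ has at least two nodes. The chain $M$ is (2.2), with $c$ given by Theorem 2.4.

### 3.1 Continuous time and Dirichlet forms

As in [4], we measure convergence with steps taken at the times of a Poisson clock of rate one. For a function $g$ on $\Omega$, put $g_t=e^{t(P-I)}g$. Following [7], the *relaxation time* is
$$t_{\rm rel}(P)=\inf\{t:\ \|g_t\|_\mu\le e^{-1}\|g\|_\mu\text{ whenever }\mu(g)=0\}.$$
By duality, this is the time needed to reduce the weighted distance of [4, Theorem 3.3] by a factor $e$ from every initial distribution. We have $t_{\rm rel}(M)=1/\gamma$, where $\gamma\le2$ is the spectral gap of $M$.

Define
$$\mathcal E(f,g)=\langle f,(I-P)g\rangle_\mu,\qquad\mathcal D(u,v)=\langle u,(I-M)v\rangle_\pi,$$
and write $\mathcal E(g)=\mathcal E(g,g)$ and $\mathcal D(u)=\mathcal D(u,u)$. The form $\mathcal E$ need not be symmetric, but stationarity gives
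$$\mathcal E(g)=\tfrac12\sum_{\omega,\omega'}\mu(\omega)P(\omega,\omega')(g(\omega)-g(\omega'))^2,\qquad\frac{d}{dt}\|g_t\|_\mu^2=-2\mathcal E(g_t). \tag{3.1}$$

For a function on nodes or on states, let $\operatorname{osc}_x$ denote its maximum minus its minimum over positions in $B(x,R)$. For $g$ on $\Omega$, let $\hat g(x)=\max_{\Omega_x}g$.

**Lemma 3.1** *For all $u:V\to\mathbf R$ and $g:\Omega\to\mathbf R$,*
$$\sum_x\pi(x)(\operatorname{osc}_xu)^2\lesssim\mathcal D(u),\qquad\mathcal D(\hat g)\le\sum_x\pi(x)(\operatorname{osc}_xg)^2\lesssim\mathcal E(g). \tag{3.2}$$

*Proof* Write $\omega\sim\omega'$ if the two positions are equal or adjacent. For the stationary discrete time chain $(X_j)$, the triangle inequality gives $\mathbb E(g(X_j)-g(X_0))^2\le2j^2\mathcal E(g)$. Summing over $j\le\Gamma$ and using (A3), we obtain
$$\sum_{\omega\sim\omega'}\mu(\omega)(g(\omega)-g(\omega'))^2\le2\Gamma^4\mathcal E(g).$$
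The two states that realize $\operatorname{osc}_xg$ are joined by a path of at most $2R$ such pairs inside $B(x,R)$. Along it $\mu(\omega)\asymp\pi(x)$, by (2.3) and (2.6). Each pair is used for at most $\Gamma^R$ centers $x$. The Cauchy–Schwarz inequality along the paths gives the last bound in (3.2).

The same path argument gives the first bound, since $\pi(x)M(x,y)\asymp\pi(x)$ on edges. The middle bound holds because $|\hat g(x)-\hat g(y)|\le\operatorname{osc}_xg$ for $y\in\mathcal N_x$. □

### 3.2 Convergence results

Lemma 3.1 controls only the symmetric part of $\mathcal E$, whereas acceleration by lifting comes from the antisymmetric part. The next lemma controls the whole form. It uses the validity of (2.6) on all connected induced subgraphs of $L$.

**Lemma 3.2** *For every $u:V\to[0,\infty)$ there is $f:\Omega\to[0,\infty)$ such that*
$$\sum_{\omega\in\Omega_x}\mu(\omega)f(\omega)\asymp\pi(x)u(x)\qquad\text{for all }x\in V, \tag{3.3}$$
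$$|\mathcal E(f,g)|\lesssim\sqrt{\mathcal D(u)\,\mathcal E(g)}\qquad\text{for all }g:\Omega\to\mathbf R. \tag{3.4}$$

*Proof* For $r\ge0$, let $U$ range over the components of the subgraph induced on $\{u>r\}$. Each $U$ is a landscape in $\mathcal L(d,\Lambda)$, and its states are also states of $L$. Let $\mu_U$ be the stationary measure of $P_U$ with total mass $\pi(U)$, extended by zero to $\Omega$. Put
$$\nu_r=\sum_U\mu_U,\qquad f(\omega)=\frac1{\mu(\omega)}\int_0^\infty\nu_r(\omega)\,dr.$$
By Theorem 2.4 applied to $U$, we have $\nu_r(\Omega_x)\asymp\pi(x)$ for $r<u(x)$. For $r\ge u(x)$ this mass is zero. This proves (3.3).

Since $\mu_U$ is stationary for $P_U$,
$$\sum_\omega\mu_U(\omega)(g-Pg)(\omega)=\sum_\omega\mu_U(\omega)(P_Ug-Pg)(\omega), \tag{3.5}$$
where the sums run over the states of $U$. Let such a state $\omega$ have position $x$. Both $P_Ug(\omega)$ and $Pg(\omega)$ are averages of $g$ over positions in $B(x,R)$, so they differ by at most $\operatorname{osc}_xg$. If $u>r$ throughout $B(x,R)$, this ball is contained in $U$, and the two averages are equal by (A2).

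Thus $x$ contributes to the right side of (3.5) only when $\min_{B(x,R)}u\le r<u(x)$. This interval has length at most $\operatorname{osc}_xu$. Summing (3.5) over $U$ and integrating over $r$ gives
$$|\mathcal E(f,g)|\lesssim\sum_x\pi(x)\operatorname{osc}_xu\,\operatorname{osc}_xg.$$
Now (3.4) follows from the Cauchy–Schwarz inequality and Lemma 3.1. □

Let $H_A(P)=\max_\omega\mathbb E_\omega\tau_A$ be the mean hitting time from the worst start, and let $\pi_{\min}=\min_x\pi(x)$.

**Theorem 3.3** *Suppose that a rule satisfying (A1)–(A3) has no ratchet in $\mathcal L(d+2,\Lambda)$. Let $M$ be the Metropolis–Hastings chain at the inverse temperature $c$ of Theorem 2.4. Then, for every landscape in $\mathcal L(d,\Lambda)$ with at least two nodes and every nonempty $A\subsetneq V$,*
$$t_{\rm rel}(P)\asymp t_{\rm rel}(M), \tag{3.6}$$
$$\mathbb E^P_\mu\tau_A\asymp\mathbb E^M_\pi\tau_A, \tag{3.7}$$
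$$H_A(P)\gtrsim\frac{H_A(M)}{\log(e/\pi_{\min})}. \tag{3.8}$$

*Proof* We begin with (3.6). For any $g$, Lemma 3.1 and $\gamma\le2$ give
$$\operatorname{Var}_\mu(g)\le\sum_\omega\mu(\omega)(g(\omega)-\pi(\hat g))^2\lesssim\sum_x\pi(x)(\operatorname{osc}_xg)^2+\operatorname{Var}_\pi(\hat g)\lesssim\frac{\mathcal E(g)}\gamma.$$
By (3.1) and Gronwall's inequality, $t_{\rm rel}(P)\lesssim1/\gamma$.

For the lower bound, take $v\ne0$ with $(I-M)v=\gamma v$, and choose its sign so that $\pi(v>0)\le1/2$. Then $u=\max(v,0)$ is nonzero, and
$$\mathcal D(u)\le\mathcal D(u,v)=\gamma\,\pi(u^2).$$
Take $f$ from Lemma 3.2. By (3.3) and the Cauchy–Schwarz inequality on each $\Omega_x$, we have $\mu(f^2)\gtrsim\pi(u^2)$. Also $f$ vanishes wherever $u$ does, so $\mu(f=0)\gtrsim1$. Hence $g=f-\mu(f)$ satisfies
$$\|g\|_\mu^2\ge\mu(f=0)\,\mu(f^2)\gtrsim\pi(u^2).$$
At $t=t_{\rm rel}(P)$, we obtain from (3.4) and (3.1)
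$$
\begin{aligned}
(1-e^{-1})\|g\|_\mu^2&\le\langle f,g-g_t\rangle_\mu=\int_0^t\mathcal E(f,g_s)\,ds\\
&\lesssim\left(t\,\mathcal D(u)\int_0^t\mathcal E(g_s)\,ds\right)^{1/2}\le\sqrt{t\,\mathcal D(u)}\;\|g\|_\mu.
\end{aligned}
$$
Therefore $t\gtrsim\|g\|_\mu^2/\mathcal D(u)\gtrsim1/\gamma$.

To prove (3.7), put $h(\omega)=\mathbb E^P_\omega\tau_A$ and $u(x)=\mathbb E^M_x\tau_A$. Both vanish on $A$, while $(I-P)h=1$ and $(I-M)u=1$ elsewhere. In particular $\mathcal E(h)=\mu(h)$ and $\mathcal D(u)=\pi(u)$. Take $f$ from Lemma 3.2. Since $f$ and $\hat h$ vanish on $A$,
$$\pi(u)\asymp\mu(f)=\mathcal E(f,h)\lesssim\sqrt{\pi(u)\mu(h)},$$
$$\mu(h)\lesssim\pi(\hat h)=\mathcal D(\hat h,u)\lesssim\sqrt{\mu(h)\pi(u)}.$$
The last step uses Lemma 3.1. Together the two lines give (3.7).

To prove (3.8), fix $z\notin A$. Let $\pi(y)w(y)$ be the expected number of visits to $y$ before $\tau_A$ for $M$ started at $z$. Then $\pi(w)=\mathbb E^M_z\tau_A$. By reversibility, $\mathcal D(v,w)=v(z)$ for every $v$ that vanishes on $A$. For $r>0$, put $u=\min(w,r)$ and $F=\{w\ge r\}$, so that
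$$\mathcal D(u)\le\mathcal D(u,w)\le r.$$

Now let $h(\omega)$ be the expected number of visits that $P$ makes to $F$ before $\tau_A$. It vanishes on $A$, satisfies $(I-P)h=1_F$ elsewhere, and is at most $H_A(P)$. Thus $\mathcal E(h)=\mu(h1_F)\lesssim\pi(F)H_A(P)$. With $f$ from Lemma 3.2,
$$r\pi(F)\lesssim\mu(f1_F)=\mathcal E(f,h)\lesssim\sqrt{r\pi(F)H_A(P)}.$$
So there is $J\lesssim H_A(P)$ with $\pi(w\ge r)\le J/r$ for all $r>0$. This forces $\max w\le J/\pi_{\min}$, and hence
$$\mathbb E^M_z\tau_A\le\int_0^{J/\pi_{\min}}\min(1,J/r)\,dr=J\log(e/\pi_{\min}).$$
Maximizing over $z$ gives (3.8). □

**Corollary 3.4** *Suppose that, along some sequence of landscapes in $\mathcal L(d,\Lambda)$, a rule satisfying (A1)–(A3) has $t_{\rm rel}(P)/t_{\rm rel}(M)\to0$ for each fixed $c\ge0$. Then it has a ratchet in $\mathcal L(d+2,\Lambda)$.*

*Proof* Otherwise (3.6) would bound the ratio below for one value of $c$. □

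*Remark 3.5* By Remark 2.5, Theorem 3.3 applies to every lifted sampler that satisfies (A1)–(A3) and has the Gibbs marginal at a fixed temperature on all landscapes. For fixed $R$, the constants are polynomial in $\Gamma$. On hypercubes, therefore, a rule with no ratchet and with $\Gamma$ polynomial in the dimension gains at most a polynomial factor in (3.6) and (3.7).

*Remark 3.6* Two known accelerations lie outside the hypotheses. The lift of [5] on a path of $N$ nodes reverses direction with probability $1/N$, so (A3) does not hold uniformly. Teleportation violates (A2). On a flat ring, [4, Algorithm 2] with one teleportation node jumps to a uniform node with probability $1/4$ at each step, so its relaxation time is at most $4$.

## 4 Intermittent diffusion

Each cycle of intermittent diffusion [4, Algorithm 3] draws a random temperature, walks for $T$ steps, and ends with greedy descent. The success bound [4, (4.2)] assumes that $T$ is long enough to approach the steady state. We consider instead a fixed $T$, without teleportation.

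An exact greedy phase does not satisfy (A3), but here the classical sawtooth of a temperature ratchet [17] applies directly. Let $T\ge2$ and $q=T+2$. On the path $\{0,\dots,mq\}$, put $\phi(iq)=i$ and $\phi(iq+1)=i+2$, and interpolate linearly from $iq+1$ to $(i+1)q$. A cycle that starts at the local minimum $iq$, with $i<m$, ends at $iq$ or at $(i+1)q$. The second outcome has probability bounded below. The successive local minima therefore never improve, and they almost surely reach the worst one. The global minimizer can be returned only if the initial node is at most $T+1$.

One might try to avoid this by softening the greedy phase or narrowing the range of temperatures. The next theorem shows that neither change removes the ratchet. Let $Q$ be an irreducible stochastic matrix on a finite set $S$, and let $\lambda_s>0$ be an inverse temperature for each $s\in S$. Consider
$$P((x,s),(y,s'))=P_{1/\lambda_s}(x,y)\,Q(s,s'). \tag{4.1}$$
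This is a rule. For (A3), the walk can move once and then stay in place until the memory has the required value.

**Theorem 4.1** *Suppose that the transition graph of $Q$ has two directed cycles, possibly loops, on which the averages of $\lambda_s$ differ. Then (4.1) has a ratchet in $\mathcal L(4,\Lambda)$ for every $\Lambda>0$.*

*Proof* Otherwise Theorem 2.4 applies with $d=2$ and gives some $c\ge0$. Take the path $\{1,\dots,N\}$ with $\phi(i)=\eta i$, where $0<\eta\le\Lambda$. At an interior node with memory $s$, the step $j\in\{-1,0,1\}$ has probability
$$m_s(j)=\frac{e^{-\lambda_s\eta j}}{1+2\cosh(\lambda_s\eta)}.$$
The mean step there is negative, uniformly in $N$, while the stationary mean step is zero. If $c=0$, the endpoints would have mass $O(1/N)$, which is impossible for large $N$. Hence $c>0$.

The numbers $v_i(s)=\mu(i,s)/\pi(i)$ are bounded above and away from zero, uniformly in $N$. For $3\le i\le N-2$, stationarity gives
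$$v_i(s')=\sum_{s,j}v_{i-j}(s)\,m_s(j)\,e^{c\eta j}\,Q(s,s').$$
Average over $i$ and let $N\to\infty$ along a subsequence. We obtain a positive left eigenvector, with eigenvalue $1$, of the matrix $[\theta_s(\eta)Q(s,s')]$, where
$$\theta_s(\eta)=\frac{1+2\cosh((c-\lambda_s)\eta)}{1+2\cosh(\lambda_s\eta)}.$$
So the Perron root $\rho(\eta)$ of this matrix equals $1$ on $(0,\Lambda]$. The root is a simple eigenvalue and hence analytic in $\eta$. Thus $\rho(\eta)=1$ for all real $\eta$.

Let $\sigma$ be the stationary distribution of $Q$, and put $\bar\lambda=\sum_s\sigma_s\lambda_s$. Near zero, $\theta_s(\eta)=1+c(c-2\lambda_s)\eta^2/3+O(\eta^4)$. First order perturbation of a simple eigenvalue gives
$$\rho(\eta)=1+c(c-2\bar\lambda)\eta^2/3+O(\eta^4).$$
Therefore $c=2\bar\lambda$.

The circulation $\sigma_sQ(s,s')$ is a positive combination of directed cycles, in which any prescribed cycle can be made to appear. So $\bar\lambda$ is a weighted mean of cycle averages, with positive weight on the largest one. As these averages are not all equal, some cycle $\mathcal C$ has average less than $\bar\lambda=c/2$. For $\eta>0$ we have $\theta_s(\eta)\ge e^{(c-2\lambda_s)\eta}/3$. Hence, for some $\delta>0$ independent of $\eta$,
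$$\rho(\eta)^{|\mathcal C|}\ge\delta\exp\left(\eta\sum_{s\in\mathcal C}(c-2\lambda_s)\right).$$
The right side tends to infinity with $\eta$, a contradiction. □

*Remark 4.2* The theorem covers intermittent diffusion in which the temperature is drawn from a finite set with at least two values, is held for $T\ge1$ steps, and is followed by a fixed number of steps at any fixed positive temperature. Some hypothesis on $Q$ is needed. Alternating $\lambda_1$ and $\lambda_2$ at every step is the Gibbs sampler for the weights $e^{-\lambda_1\phi(y)-\lambda_2\phi(x)}$ on pairs with $y\in\mathcal N_x$. Its steady state is comparable to $e^{-(\lambda_1+\lambda_2)\phi}$, so it has no ratchet.

## 5 An extremal example

We now show that the logarithm in (3.8) is necessary, even for the original walk (2.1) searching for the global minimizer. We place traps along the route that one walk prefers and the other avoids. This idea is due to Ding and Peres [6]; see also [11].

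**Theorem 5.1** *Fix $\beta>0$, and let $M$ be (2.2) with $c=2/\beta$. For all large $m$ there is a landscape in $\mathcal L(6,20\beta)$, with a unique global minimizer $z$, on which*
$$\log(1/\pi_{\min})\le Cm,\qquad H_{\{z\}}(P_\beta)\le Cm,\qquad H_{\{z\}}(M)\ge m^2/C,$$
*where $C$ is an absolute constant.*

*Proof* Put $\eta=5\beta$, so that $c\eta=10$. The *core* has nodes $(i,j)$ with $0\le j\le i\le m$ and potential
$$\phi(i,j)=-\eta(3i+j).$$
For $i<m$, join $(i,j)$ to $(i+1,j+1)$ and to $(i+1,\max(j-2,0))$. For $j<m$, join $(m,j)$ to $(m,j+1)$. Call $(i,j)$ an *anchor* if $i\le m/2$ and $j\le1$. To each anchor attach a *trap*, which is a path of $\lceil(\log m)/10\rceil$ new nodes along which the potential falls by $\eta$ per edge.

The degrees are at most $6$, and the gaps lie between $\eta$ and $4\eta$. For large $m$, the unique minimizer is $z=(m,m)$. There are $O(m^2)$ nodes and $c\phi$ has range $O(m)$, which gives the bound on $\pi_{\min}$.

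Both chains are reversible, with masses and edge conductances of the order of the local value of $\pi$. A *core move* is a step between distinct core nodes. It selects a core edge with probability proportional to its conductance. The mean wait for a core move from $x$ is the mass of $x$ and its trap, if any, divided by the total conductance of the core edges at $x$. This is of order $m$ at anchors and of order $1$ elsewhere. From inside a trap, the anchor is reached in mean time $O(m)$, by the resistance bound used in Proposition 2.2. Every core move changes $j$ by at most $2$.

Consider $P_\beta$ first. At each core node other than $z$, the lowest core neighbor has second coordinate $j+1$, and it lies at least $\eta$ below all other core neighbors. It is selected with probability at least $1-5e^{-5}\ge15/16$. So $j$ increases by at least $1/2$ in expectation at each core move, and at most $2m$ core moves are expected before $z$ is reached. Moreover, the next value $j'$ satisfies
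$$\mathbb E\,2^{-j'}\le\left(\tfrac12+\tfrac4{16}\right)2^{-j}=\tfrac34\,2^{-j}.$$
The expected sum of $2^{-j}$ along the core trajectory before $z$ is therefore at most $4$. Since $2^{-j}\ge1/2$ at anchors, this trajectory makes at most $8$ anchor visits in expectation. Hence $H_{\{z\}}(P_\beta)=O(m)$.

Now consider $M$ at a core node $x=(i,j)$ with $i<m$. The two descending core edges have the same probability $1/|\mathcal N_x|\ge1/7$. There are at most three ascending ones, each of probability at most $e^{-10}$. If $j\ge2$, the descending edges change $j$ by $+1$ and $-2$, so the mean change of $j$ in a core move is at most $-1/4$.

Start at $(0,0)$ and make $n=\lfloor m/2\rfloor$ core moves. Throughout them $i\le m/2$, so $z$ is not reached. Let $Z$ be the expected number of these moves that start at an anchor. The final value of $j$ is nonnegative, so
$$0\le2Z-(n-Z)/4,$$
and $Z\ge n/9$. Each such move has mean wait of order $m$. This gives the lower bound on $H_{\{z\}}(M)$. □

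## 6 Concluding remarks

We determined how far the walk of [4] can be improved among local, uniformly irreducible rules with finite memory, on graphs with bounded degrees and gaps. A rule without a ratchet has a single temperature. Its steady state, relaxation time and stationary mean hitting times are those of the Metropolis–Hastings algorithm at that temperature, up to constant factors. From the worst start it can gain a factor of order $\log(1/\pi_{\min})$ and no more, and the walk of [4] already attains this order. Random switching among finitely many temperatures, as in Theorem 4.1, creates a ratchet.

The comparison theorems do not cover hitting times from a prescribed start, cooling schedules that need unbounded memory, or teleportation. It remains open what replaces Theorem 2.4 for rules that may also compare the current potential with those of uniformly sampled nodes.
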